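# An Entropy Threshold for Planning with Timing Information in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well an agent can plan in a Markov decision process (MDP) when it acts through Markov options and observes only their durations. The dynamics and initial state are known, each transition has a bounded number of outcomes, and the options may be designed freely, provided that one set serves all rewards. The worst case is governed by a constant $C_*$ between 0.28 and 0.33 bits. If all transitions have entropy at most $h<C_*$, then options that can be named with $\mathrm{poly}(T)$ bits suffice for near-optimal planning at effective horizon $T$. For every $h>C_*$, some MDPs with entropies at most $h$ require names of $2^{\Omega(T)}$ bits, and so doubly exponentially many options, even for minimum-time-to-goal tasks. The threshold falls to zero if termination is deterministic and rises to one bit if options can be interrupted.

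## 1 INTRODUCTION

An agent that delegates its behavior to options [Sutton *et al.*, 1999] learns something about the world each time one of them ends. Bacon, Balle and Precup [2015] proposed to build the agent's entire state from this signal. Their *option duration model* (ODM) is a predictive state representation of the sequence of durations. Its dimension does not depend on the number of primitive actions, and planning over it gave optimal or nearly optimal policies in their navigation experiments. They noted that success must depend on the quality of the options, and they left open the error incurred by planning with durations in place of states.

With poorly chosen options this error is plainly large. The limits of the approach appear only when the options are as good as possible. We therefore let a designer who knows the dynamics choose them. Like the ODM, the options must not depend on the reward. One option for every deterministic policy always works, so the question is how many are needed. We count them by the *command length*, the number of bits needed to name one.

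Each time step reveals whether the current option has ended, so one might expect durations to compensate for up to one bit of noise per step. This is wrong in the standard execution model. A Markov option has no memory, and the agent cannot replace it until it ends. While the state stays still, the option keeps tossing the same coin, and its duration is geometric. Let $C_*$ be the largest information per unit time that a geometric variable can carry about its parameter. We prove that $C_*$ is the exact worst-case threshold.

The table summarizes our results for known MDPs with a known initial state, bounded branching and fixed accuracy. Below the critical entropy, the command length is polynomial in the horizon for every MDP. Above it, the command length is exponential for some MDPs.

| Execution | Termination | Critical entropy per step |
|---|---|---|
| run to completion | deterministic | $0$ |
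| run to completion | randomized | $C_*\in(0.28,\,0.33)$ |
| interruptible | either | $1$ |

The closest earlier result we know of is the data-rate theorem of Khojasteh *et al.* [2018]. They show that stabilizing an undisturbed scalar linear system through timing requires the timing capacity of Anantharam and Verdú [1996] to reach the system's entropy rate, and that this is essentially sufficient for exponential delays. Their sensor encodes the initial state into a long sequence of waiting times. Here the only encoder is a memoryless termination rule, applied to a state that keeps moving and may revisit earlier values in any pattern. Our key step shows that, for a nearly optimal random rule, no such pattern pushes the rate appreciably below that of a state that never moves.

Section 3 measures the information in one duration. Section 4 proves the lower bounds, Section 5 the matching upper bound, and Section 6 treats interruption.

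## 2 PRELIMINARIES AND NOTATION

Logarithms are in base 2, except for $\ln$. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, and $H_{\mathrm{bin}}$ for binary entropy. The Rényi entropy of order $\alpha\in(0,1)$ is $H_\alpha(p)=(1-\alpha)^{-1}\log\sum_i p_i^\alpha$. The law $\mathrm{Geom}(\beta)$ gives mass $\beta(1-\beta)^{d-1}$ to $d=1,2,\dots$, and $\mathrm{Geom}(0)$ is concentrated at $\infty$.

### 2.1 Markov Decision Processes and Options

An MDP $M=\langle S,A,P\rangle$ has finite state and action sets and an initial state $s_0$. We call the next-state distributions $P(s,a)$ its *rows*. For $b\ge2$, let $\mathcal M(h,b)$ be the class of MDPs whose rows all have entropy at most $h$ and at most $b$ atoms.

A *task* is a reward function $R:S\times A\to[0,1]$. With discount $\gamma$, the horizon is $T=1/(1-\gamma)$ and the *return* is $(1-\gamma)\,\mathbb E\sum_t\gamma^tR(s_t,a_t)$. In a *goal task*, $R$ is the indicator of a set of absorbing states. Up to an additive constant, this is the minimum-time-to-goal problem with a unit penalty per step.

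An option $\omega$ consists of a stochastic policy $\pi_\omega(s,a)$ and a termination function $\beta_\omega:S\to[0,1]$. Options may be started anywhere. If $\omega_t$ is in control at time $t$, then $a_t\sim\pi_{\omega_t}(s_t,\cdot)$ and $s_{t+1}\sim P(s_t,a_t)$. The symbol $y_{t+1}$ is then $\perp$ (termination) with probability $\beta_{\omega_t}(s_{t+1})$, and $\sharp$ (continuation) otherwise.

### 2.2 Timing Controllers

A *controller* chooses $\omega_t$ from a set $\Omega$, using $y_1,\dots,y_t$ and private randomness. It knows $M$, $R$ and $\Omega$, and has unlimited memory and computation. It must keep $\omega_t=\omega_{t-1}$ whenever $y_t=\sharp$. An *interrupting controller* is free of this last constraint. The state of an ODM is a function of past options and symbols, so every policy over ODM states is a controller.

Fix $\varepsilon\in(0,1)$. The *loss* of $\Omega$ on a task is the optimal return of the fully observed MDP minus the best return of a controller. The command length is
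$$L(M,T)=\min\{\log|\Omega| : \Omega\text{ has loss at most }\varepsilon\text{ on every task}\}.$$
We define $L_{\mathrm{det}}$ in the same way with all termination functions $\{0,1\}$-valued, and $L_{\mathrm{int}}$ with interrupting controllers. Thus $L_{\mathrm{int}}\le L\le L_{\mathrm{det}}$.

Put $N=\lceil T\ln(2/\varepsilon)\rceil$, so that $\gamma^N\le\varepsilon/2$. Every task has an optimal deterministic stationary policy $\sigma$, whose transition matrix we denote by $P_\sigma$. A controller loses at most $\varepsilon$ if its first $N$ actions all agree with $\sigma$ with probability at least $1-\varepsilon/2$. At most $(b|A|)^{N+1}$ states are reachable in $N$ steps. Taking one option for each policy on these states gives, for fixed $b$, $|A|$ and $\varepsilon$,
$$L_{\mathrm{det}}(M,T)\le 2^{O(T)}.\tag{1}$$

### 2.3 Options Given by Tables

Our upper bounds prescribe an option on only a few states at a time. The classical random construction of universal families [Kleitman and Spencer, 1973] turns such prescriptions into a fixed option set.

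**Lemma 1.** *Let $|U|=n$, $|V|=v\ge2$ and $n_0\ge1$. There is a family of at most $1+v^{n_0}n_0\ln(nv)$ functions $U\to V$ such that every partial function on at most $n_0$ points extends to a member of the family.*

*Proof.* We may assume $n_0\le n$. There are at most $(nv)^{n_0}$ partial functions on exactly $n_0$ points. Each is missed by $K$ independent uniform functions with probability at most $\exp(-Kv^{-n_0})$. A union bound finishes the proof. $\square$

## 3 THE INFORMATION IN A DURATION

Let $B$ have a finitely supported law $\nu$ on $(0,1]$, and given $B$ let $D\sim\mathrm{Geom}(B)$. Define
$$C_*=\sup_\nu\frac{I(B;D)}{\mathbb E D}.\tag{2}$$

If $B=1$ with probability $3/4$ and $B=1/4$ otherwise, then $\mathbb ED=7/4$. The event $\{D>1\}$ alone gives $I(B;D)\ge H_{\mathrm{bin}}(3/16)-H_{\mathrm{bin}}(1/4)/4>0.493$.

For an upper bound, let $Q$ be the law of a duration that ends with probability $4/5$ at its first step and with conditional probability $1/5$ at each later step. Write $\mathrm{kl}$ for binary relative entropy. The chain rule gives
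$$
\begin{aligned}
\beta\,\mathrm{KL}(\mathrm{Geom}(\beta)\|Q)&=\beta\,\mathrm{kl}(\beta\|\tfrac45)+(1-\beta)\,\mathrm{kl}(\beta\|\tfrac15)\\
&=\log\tfrac54+4\beta(1-\beta)-H_{\mathrm{bin}}(\beta)\le\log\tfrac54,
\end{aligned}
$$
by the standard inequality $H_{\mathrm{bin}}(\beta)\ge4\beta(1-\beta)$. Hence $I(B;D)\le\mathbb E\,\mathrm{KL}(\mathrm{Geom}(B)\|Q)\le\log(5/4)\,\mathbb ED$. We have shown that
$$0.28<C_*\le\log(5/4)<0.33 .$$

Definition (2) concerns a state that never moves. The next two lemmas extend it to the situations that arise in an MDP.

### 3.1 States That Rest for a Finite Time

A duration that is cut short can carry more than $C_*$ bits per step. The excess is essentially a constant per cut.

**Lemma 2.** *For every $\kappa>0$ there is $c_\kappa$ with the following property. Let $B\in[0,1]$ be finitely supported, let $D\sim\mathrm{Geom}(B)$, and let $\ell\ge1$ be an integer. Put $D_\ell=\min(D,\ell)$ and $O=\min(D,\ell+1)$. Then*
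$$I(B;O)\le(C_*+\kappa)\,\mathbb ED_\ell+c_\kappa\,\mathbb P[D>\ell].$$

*Proof.* Choose $a$ such that $H_{\mathrm{bin}}(u)\le\kappa/2+au$ on $[0,1]$. Choose an integer $d_0$ such that
$$a+1+2\log(d+1)\le C_*d+d_0\,\mathbb I[d\le d_0]\qquad\text{for all }d\ge1.$$
Let $\beta_0=\min\{1,\kappa/(2d_0^2)\}$ and $u=\mathbb P[B<\beta_0]$. Use the subscripts $+$ and $-$ for conditioning on $B\ge\beta_0$ and on $B<\beta_0$. The chain rule gives
$$I(B;O)\le\kappa/2+(1-u)\,I_+(B;O)+u\,(a+H_-(O)).$$

By data processing, (2) and memorylessness,
$$I_+(B;O)\le C_*\mathbb E_+D\le C_*\mathbb E_+D_\ell+(C_*/\beta_0)\,\mathbb P_+[D>\ell].$$

The variable $O$ is determined by $D_\ell$ and one more bit. Comparing the law of $D_\ell$ with the distribution $1/(d(d+1))$ gives $H_-(O)\le1+2\,\mathbb E_-\log(D_\ell+1)$. Therefore
$$a+H_-(O)\le C_*\mathbb E_-D_\ell+d_0\,\mathbb P_-[D_\ell\le d_0]\le C_*\mathbb E_-D_\ell+d_0\,\mathbb P_-[D>\ell]+d_0^2\beta_0 .$$
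Combine these bounds, use $\mathbb ED_\ell\ge1$, and take $c_\kappa=\max\{d_0,C_*/\beta_0\}$. $\square$

### 3.2 States That Move Arbitrarily

In the other direction, a single random termination rule extracts nearly $C_*$ bits per step along every trajectory.

**Lemma 3.** *For every $C\in(0,C_*)$ there is a finitely supported law $\nu$ on $(0,1]$, not concentrated at $1$, with the following property. Let $x_1,x_2,\dots$ be any fixed sequence in a finite set $S$. Draw $\beta(x)\sim\nu$ independently for $x\in S$. At each time $i$ toss a coin with success probability $\beta(x_i)$, and let $D$ be the time of the first success. Then $I(\beta;D)\ge C\,\mathbb ED$.*

*Proof.* In the setting of (2), write $f(\nu)=I(B;D)-C_*\mathbb ED\le0$. Since $I(B;D)\le H(D)\le\log(e\,\mathbb ED)$, the mean $\mathbb ED$ stays bounded along a maximizing sequence for (2). So we can choose $\nu$ with $f(\nu)\ge-(C_*-C)$. This law is not concentrated at $1$, where $f=-C_*$.

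First consider a constant sequence. Let $a_j=\mathbb E(1-B)^{j-1}$, let $\nu_j$ be the law of $B$ given $D\ge j$, and let $\iota_j=I(B;\mathbb I[D=j]\mid D\ge j)$. The chain rule and memorylessness give, for every $r\ge1$,
$$f(\nu)=\sum_{j\le r}a_j(\iota_j-C_*)+a_{r+1}f(\nu_{r+1}).$$
The last term is at most zero, because $\nu_{r+1}$ is also a candidate in (2). Since $a_1=1$, we obtain
$$\sum_{j\le r}a_j(\iota_j-C)\ge f(\nu)+(C_*-C)\ge0\qquad\text{for every }r\ge1.\tag{3}$$

Now take an arbitrary sequence, and let $j(i)$ count the occurrences of $x_i$ among $x_1,\dots,x_i$. The likelihood of the event $\{D\ge i\}$ factors over states. Given this event, $\beta(x_i)$ therefore has law $\nu_{j(i)}$. By the chain rule,
$$I(\beta;D)-C\,\mathbb ED=\sum_{i\ge1}\mathbb P[D\ge i]\,(\iota_{j(i)}-C).$$
The series converges absolutely, so we may group its terms by state.

If a state $x$ occurs at times $i_1<i_2<\cdots$, then $\mathbb P[D\ge i_j]=a_jc_j$, where $c_j$ is the probability that all tosses at other states before time $i_j$ fail. The numbers $c_j$ are nonnegative and nonincreasing. Summation by parts and (3) give $\sum_jc_ja_j(\iota_j-C)\ge0$. Summing over $x$ proves the claim. $\square$

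## 4 LIMITS OF PLANNING WITH DURATIONS

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and $h>C_*$. There are $b$ and $c>0$ such that, for all large $T$, some $M\in\mathcal M(h,b)$ with two actions and $2^{O(T)}$ states has the following property: every set of at most $2^{2^{cT}}$ options has loss greater than $\varepsilon$ on some goal task. In particular, $L(M,T)\ge2^{cT}$.*

*For options with deterministic termination, the same conclusion holds for every $h>0$, and gives $L_{\mathrm{det}}(M,T)\ge 2^{cT}$.*

By (1), the bound is optimal up to the constant $c$. In terms of the number of states $n$, it requires $2^{n^{\Omega(1)}}$ options, whereas two one-step options suffice for an agent that sees the state.

### 4.1 From Uncertainty to Loss

Uncertainty about the state does not by itself cause loss, because the options see the state and can act on it. We must show that no available option suits most of the states that remain plausible.

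A *gadget* is a finite Markov chain with a root and a set of leaves. Started at the root, it first reaches a leaf $Z$ at a time $\Theta$ of finite mean. We give it two actions, $0$ and $1$, which do not affect its transitions. The gadget *defeats $K$ options with probability $\varphi$* if, for every set of at most $K$ options, there is a labelling $\sigma$ of the leaves by actions such that every controller has $\mathbb P[a_\Theta\ne\sigma(Z)]\ge\varphi$. It suffices to check deterministic controllers. This definition and the next lemma apply in each of the three settings of Section 2.2.

**Lemma 4.** *There is $c_\varepsilon>0$ such that the following holds. Suppose that a gadget with $n$ states defeats $K$ options with probability $\varphi$, and that $(\mathbb E\Theta+1)/\varphi\le c_\varepsilon T$. Then there is a two-action MDP in which every set of at most $K$ options has loss greater than $\varepsilon$ on some goal task. It has $(2n)^{O_\varepsilon(1/\varphi)}$ states, and each of its rows is a point mass or a copy of a row of the gadget.*

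*Proof.* Arrange copies of the gadget in a tree with $N'=\lceil\varphi^{-1}\ln(3/(1-\varepsilon))\rceil$ levels. Each leaf–action pair leads to the root of its own copy on the next level, or to its own absorbing state on the last level.

Given the options, restrict them to each copy and choose a defeating labelling for that copy. The goal set consists of the absorbing states reached by following the labels on all $N'$ levels.

Choose $c_\varepsilon$ so that $N'(\mathbb E\Theta+1)/T\le(1-\varepsilon)/3$. An agent that sees the state reaches the goal in expected time $N'(\mathbb E\Theta+1)$. Since $\gamma^t\ge1-t/T$, its return is at least $1-(1-\varepsilon)/3$.

For a controller, condition on its private randomness and on the history up to its choice of option at the root of a copy. From then on it acts as a deterministic controller for that copy, so it takes the wrong exit with probability at least $\varphi$. Its return is thus at most $(1-\varphi)^{N'}\le(1-\varepsilon)/3$. The loss is at least $(1+2\varepsilon)/3>\varepsilon$. $\square$

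Fix a set of at most $K$ options on a gadget. A *transcript* of length $|\tau|=t$ is a sequence $\tau=(\omega_0,y_1,\omega_1,\dots,y_t,\omega_t)$. For a leaf $x$, let $W_\tau(x)$ be the probability that $\Theta=t$, $Z=x$ and the symbols are $y_1,\dots,y_t$, when the options are used in the listed order. This number depends on neither a labelling nor a controller. For a deterministic controller whose choices agree with $\tau$, it is the probability of ending at $x$ with transcript $\tau$.

**Lemma 5.** *For each transcript $\tau$, fix a number $\eta_\tau\ge0$ and a set $X_\tau$ of leaves on which $W_\tau\le\eta_\tau$. There is a labelling $\sigma$ such that every deterministic controller, interrupting or not, satisfies*
$$\mathbb P[a_\Theta\ne\sigma(Z)]\ge\tfrac13\,\mathbb P[Z\in X_{\hat\tau}]-2\ln(4K)\sum_\tau(|\tau|+1)\,\eta_\tau .$$
*Here $\hat\tau$ is the realized transcript at time $\Theta$, and the sum is over transcripts that agree with the controller.*

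*Proof.* Choose the labels independently and uniformly. For $\tau$ of length $t$, put
$$G_\tau=\sum_{x\in X_\tau}W_\tau(x)\,\pi_{\omega_t}(x,\sigma(x)).$$
If $\eta_\tau=0$, then $G_\tau=0$. Otherwise $G_\tau$ is a sum of independent terms in $[0,\eta_\tau]$ with total mean $W_\tau(X_\tau)/2$. Since $e^{u/2}\le1+2u/3$ on $[0,1]$,
$$\mathbb E\exp\Big(\frac{G_\tau}{2\eta_\tau}\Big)\le\exp\Big(\frac{W_\tau(X_\tau)}{3\eta_\tau}\Big).$$
By Markov's inequality, the bound
$$G_\tau\le\tfrac23W_\tau(X_\tau)+2\eta_\tau(t+1)\ln(4K)$$
fails with probability at most $(4K)^{-t-1}$.

There are at most $2^tK^{t+1}$ transcripts of length $t$, so the failure probabilities sum to at most $1/2$. Fix a labelling for which all the bounds hold. The controller's error probability is at least $\sum_\tau(W_\tau(X_\tau)-G_\tau)$, which gives the claim. $\square$

### 4.2 Lazy Trees

*Proof of Theorem 1.* The gadget is the complete $m$-ary tree of depth $k$. At an internal node, the chain stays put with probability $1-\delta$ and otherwise jumps to a uniform child. These rows have $b=m+1$ atoms and entropy $H_{\mathrm{bin}}(\delta)+\delta\log m$. We have $\mathbb E\Theta=k/\delta$. The leaf $Z$ is uniform and independent of the vector $J$ of jump times.

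Fix the options and a deterministic controller, and let $Y=(y_1,\dots,y_\Theta)$. We first choose $\delta$ and $m$, depending only on $h$, so that the row entropy is at most $h$ and
$$H(Z\mid Y)\ge k.\tag{4}$$
We use $H(Z\mid Y)\ge k\log m-I(Z;Y\mid J)$. Given $J$, the times $1,\dots,\Theta$ split into at most $k+1$ *stretches* on which the state is constant.

*Randomized termination.* Let $\kappa=(h-C_*)/4$. Cut each stretch after every $\perp$, and call the pieces *runs*. Condition on $J$ and on the symbols preceding a run. This determines the remaining length $\ell$ of the stretch and the option $\omega$ that produces the run's first symbol.

The controller cannot interrupt, so $\omega$ produces all symbols of the run. The outcome of the run is therefore the variable $O$ of Lemma 2, with $B=\beta_\omega(s)$ for the current state $s$. This $B$ is a function of $Z$, and the outcome depends on $Z$ only through $B$.

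The run lengths add up to $\Theta$, and each stretch has at most one run that ends without $\perp$. The chain rule over runs and Lemma 2 give
$$I(Z;Y\mid J)\le(C_*+\kappa)\,k/\delta+2kc_\kappa .$$
Choose $\delta$ so that $H_{\mathrm{bin}}(\delta)+\delta\le\kappa$ and $2\kappa/\delta\ge2c_\kappa+1$. Set $\log m=\lceil(C_*+3\kappa)/\delta\rceil$. Then (4) holds, and the row entropy is at most $C_*+4\kappa=h$.

*Deterministic termination.* Once $\sharp$ occurs in a stretch, it repeats until the stretch ends. A stretch of length $\ell$ thus has at most $\ell+1$ possible outcomes. Each stretch has mean length at most $1/\delta$, so Jensen's inequality gives $I(Z;Y\mid J)\le2k\log(1+1/\delta)$. Taking $m=\lceil2(1+1/\delta)^2\rceil$ gives (4). The row entropy tends to zero with $\delta$, so it can be made smaller than any $h>0$.

*Conclusion in both cases.* Apply Lemma 5 with
$$\eta_\tau=2^{-k/2}\sum_xW_\tau(x),\qquad X_\tau=\{x:W_\tau(x)\le\eta_\tau\}.$$
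At most $2^{k/2}$ leaves lie outside $X_\tau$, and $Y$ determines $\hat\tau$. Hence
$$H(Z\mid Y)\le1+k/2+\mathbb P[Z\in X_{\hat\tau}]\,k\log m .$$
For $k\ge4$, inequality (4) now gives $\mathbb P[Z\in X_{\hat\tau}]\ge1/(4\log m)$. So under the labelling of Lemma 5, every controller errs with probability at least
$$\frac1{12\log m}-2\ln(4K)\,(k/\delta+1)\,2^{-k/2}.$$
For large $k$ and $K\le2^{2^{k/4}}$, this is at least $\varphi=1/(13\log m)$. Since $\varphi$ and $\delta$ are constants, Lemma 4 applies with $k$ a small constant multiple of $T$. $\square$

Theorem 1 covers option sets that are *rich* in the sense of Bacon *et al.* [2015], meaning that distinct states have distinct duration laws. In our MDP, one option with uniform actions and generic termination probabilities already gives richness, because the states have distinct next-state laws under it. Adding the two one-step options also makes the optimal value over options equal to the optimal value of the MDP. The loss persists under both conditions.

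## 5 PLANNING BELOW THE THRESHOLD

We now show that the constant in Theorem 1 cannot be lowered.

**Theorem 2.** *For every $h\in[0,C_*)$ and $b\ge2$ there is $c=c(h,b)$ such that every $M\in\mathcal M(h,b)$ satisfies*
$$L(M,T)\le(2T/\varepsilon)^{c}\log(2|A|).$$

The bound does not depend on the number of states. The controller keeps a short list of candidate states and calls an option that acts optimally near all of them. It ranks the candidates by a likelihood ratio, as in sequential decoding [Fano, 1963].

### 5.1 An Ideal Controller

Fix a task with optimal policy $\sigma$. Choose $C\in(h,C_*)$, take $\nu$ from Lemma 3, and let $\beta_{\min}\in(0,1)$ be its smallest support point. For a function $\beta:S\to\operatorname{supp}\nu$ and states $z_1,\dots,z_d$, define
$$\ell_\beta(z_{1:d})=\beta(z_d)\prod_{i<d}(1-\beta(z_i)),\qquad\Lambda_\beta(z_{1:d})=\frac{\ell_\beta(z_{1:d})}{\mathbb E_{\beta'}\,\ell_{\beta'}(z_{1:d})},$$
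where $\beta'$ has independent values with law $\nu$. The law $\nu$ has finite support and an atom in $(0,1)$. So the denominator is positive, and there is $c_1$ such that $|\log\Lambda_\beta(z_{1:d})|\le c_1d$ whenever $\ell_\beta(z_{1:d})>0$.

Put $d_{\max}=\lceil\beta_{\min}^{-1}\ln(6N/\varepsilon)\rceil$, and let $w>0$ be chosen below. The ideal controller keeps scores $v:S\to[0,1]$, initially the indicator of $s_0$. It performs $N$ rounds of the following steps.

1. Draw a fresh $\beta$ with independent values of law $\nu$. Run the option $(\sigma,\beta)$ and observe its duration $d$.
2. Compute
$$v'(s)=\min\Big\{1,\ \sum_{z_0,\dots,z_d:\ z_d=s}v(z_0)\,\Lambda_\beta(z_{1:d})\prod_{i=1}^dP_\sigma(z_{i-1},z_i)\Big\}.\tag{5}$$
3. Set all scores below $2^{-w}$ to zero, and call the result $v$. If $d>d_{\max}$, set every score to zero.

The rounds cover at least $N$ time steps. These options depend on the task, and we remove that dependence at the end of the proof.

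### 5.2 Analysis

*Proof of Theorem 2.* We bound three failure probabilities by $\varepsilon/6$ each.

*Rounds are short.* Some round exceeds $d_{\max}$ steps with probability at most $N(1-\beta_{\min})^{d_{\max}}\le\varepsilon/6$.

*The true state stays on the list.* Condition on the full history before a round. Let $x_0$ be the true state, and generate an infinite $P_\sigma$-trajectory $x_0,x_1,\dots$ independently of $\beta$. The round uses its first $D$ steps. Define the *gain* of the round by
$$g=\log\Lambda_\beta(x_{1:D})+\sum_{i=1}^D\log P_\sigma(x_{i-1},x_i).$$

Given the trajectory, $\ell_\beta(x_{1:d})$ is the probability that $D=d$ given $\beta$. The conditional mean of the first term is therefore $I(\beta;D)$ for that trajectory. By Lemma 3, the mean of the first term is at least $C\,\mathbb ED$. The event $\{D\ge i\}$ is decided before $x_i$ is drawn, so the mean of the second term is at least $-h\,\mathbb ED$. Hence $\mathbb Eg\ge C-h$.

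For $0<\theta\le1/2$, every row $p$ satisfies $\sum_jp_j^{1-2\theta}\le b^{2\theta}$, where the sum is over its atoms. The Cauchy–Schwarz inequality gives
$$\mathbb E\,2^{\theta|g|}\le\sum_{d\ge1}2^{\theta c_1d}\,(1-\beta_{\min})^{(d-1)/2}\,b^{\theta d},$$
which is finite for small $\theta$. Both bounds are uniform in the history. Using $e^{-u}\le1-u+u^2e^{|u|}/2$, we can therefore fix $\theta=\theta(h,b)>0$ such that $\mathbb E[2^{-\theta g}\mid\text{history}]\le1$.

Let $g_1,\dots,g_N$ be the gains, and set $w=\theta^{-1}\log(6N^2/\varepsilon)$. By Markov's inequality and a union bound, with probability at least $1-\varepsilon/6$ every consecutive sum $g_i+\dots+g_j$ is at least $-w$.

Keeping only the true path in (5) gives $v'(x_D)\ge\min\{1,2^gv(x_0)\}$. Suppose that the rounds are short and all consecutive sums are at least $-w$. By induction, the logarithm of the true state's score after round $j$ is at least
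$$\min\Big\{0,\ \min_{i\le j}(g_i+\dots+g_j)\Big\}\ge-w .$$
So the true state is never removed.

*The list stays short.* Write $\|v\|=\sum_sv(s)$. Condition on the history before a round, on $D=d\le d_{\max}$, on $x_{1:d}$, and on the values of $\beta$ on $F=\{x_1,\dots,x_d\}$. The values of $\beta$ outside $F$ are still independent with law $\nu$.

If $z_{1:d}$ avoids $F$, then $\Lambda_\beta(z_{1:d})$ has conditional mean $1$. Such paths contribute at most $\|v\|$ to $\|v'\|$ in expectation. A path of positive probability that meets $F$ ends within $2d_{\max}$ steps of $x_0$ under $P_\sigma$. There are at most $b^{2d_{\max}+1}$ such endpoints, and (5) caps the score of each at $1$.

Thus $\mathbb E\|v\|$ grows by at most $b^{2d_{\max}+1}$ per round. By Markov's inequality and a union bound, with probability at least $1-\varepsilon/6$ every round starts with
$$\|v\|\le\mu:=(6N/\varepsilon)\,(1+Nb^{2d_{\max}+1}).$$
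In that case at most $2^w\mu$ states have a positive score.

*A fixed option set.* Let $U$ be the set of states reachable from $s_0$ in at most $Nd_{\max}$ steps under any actions. Then $|U|\le(b|A|)^{Nd_{\max}+1}$. Apply Lemma 1 with
$$V=A\times\operatorname{supp}\nu,\qquad n_0=\lceil2^w\mu\,b^{d_{\max}+1}\rceil .$$
Read each function in the family as an option, extended arbitrarily outside $U$. The resulting set $\Omega$ does not depend on the task.

The actual controller draws $\beta$ and updates scores as the ideal one does. It calls an option of $\Omega$ that agrees with $(\sigma,\beta)$ on all states within $d_{\max}$ steps of the list under $P_\sigma$. Such an option exists when $\|v\|\le\mu$. Otherwise, and after the last round, it acts arbitrarily.

Couple the two controllers. Outside the three failure events their rounds coincide, so the first $N$ actions follow $\sigma$ with probability at least $1-\varepsilon/2$. Finally, $2^w$, $\mu$ and $b^{d_{\max}}$ are polynomial in $2T/\varepsilon$. Lemma 1 gives the stated bound on $\log|\Omega|$. $\square$

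## 6 PLANNING WITH INTERRUPTIONS

If options can be interrupted, the full bit per step becomes available. In this setting we can also find the exact polynomial exponent for a given noise law. Call an MDP *$p$-driven* if each of its rows is a point mass or a relabelled copy of the finite distribution $p$.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$.*

*(a) Let $r>0$ and $0\le h<1$. If every row of $M$ has at most $b$ atoms and Rényi entropy $H_{1/(1+r)}$ at most $h$, then $L_{\mathrm{int}}(M,T)=O(T^{1/r})$. The constant depends only on $r,h,b,|A|$ and $\varepsilon$. Deterministic termination suffices.*

*(b) Let $p$ have at least three atoms and $H(p)<1$. Let $\rho>0$ be the unique solution of $H_{1/(1+\rho)}(p)=1$. The largest value of $L_{\mathrm{int}}(M,T)$ over two-action $p$-driven MDPs is $T^{1/\rho+o(1)}$.*

*(c) If $H(p)>1$, that largest value is $2^{\Theta(T)}$.*

*The lower bounds in (b) and (c) hold already for goal tasks.*

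*Proof.* (a) Put $\alpha=1/(1+r)$ and fix $\lambda\in(2^h,2)$. Let $q(s,\cdot)$ be the distribution proportional to $P_\sigma(s,\cdot)^\alpha$. The controller keeps scores $v$, initially the indicator of $s_0$, and does the following at each time step.

1. Compute $u(s')=\min\{1,\sum_sv(s)q(s,s')\}$, and set entries below $2^{-w}$ to zero.
2. Split the support of $u$ greedily into two parts whose masses differ by at most $1$.
3. Use an option that follows $\sigma$ on the support of $v$, terminates on the first part, and continues on the second.
4. Set $v=\min\{1,\lambda u\}$ on the part indicated by the observed symbol, and $v=0$ elsewhere.

The new total score is at most $\lambda(\|v\|+1)/2$. So $\|v\|\le\lambda/(2-\lambda)$ at all times, and the supports of $u$ and $v$ have size $O(2^w)$.

Along a $P_\sigma$-trajectory, put $g_t=\log(\lambda q(s_{t-1},s_t))$. By the induction used in Section 5.2, the true state stays on the list as long as all consecutive sums of gains are at least $1-w$. Since $1-\alpha r=\alpha$,
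$$\mathbb E[2^{-rg_t}\mid s_0,\dots,s_{t-1}]=\lambda^{-r}\Big(\sum_{s'}P_\sigma(s_{t-1},s')^\alpha\Big)^{1+r}\le\vartheta:=(2^h/\lambda)^r<1 .$$
Sum Markov's inequality over the starting points and lengths of the consecutive sums. The probability of failure within $N$ steps is at most $N2^{-r(w-1)}/(1-\vartheta)$. This is at most $\varepsilon/2$ for some $w$ with $2^w=O(T^{1/r})$. Lemma 1, applied to the states reachable in $N$ steps with $V=A\times\{0,1\}$, gives command length $O(T^{1/r}+\log T)=O(T^{1/r})$.

(b) The law $p$ is not uniform. So $H_\alpha(p)$ decreases continuously and strictly in $\alpha$, from at least $\log3$ to $H(p)$, and $\rho$ is well defined. Part (a) applies for every $r<\rho$, which gives the upper bound.

For the lower bound, put $\alpha=1/(1+\rho)$ and $q_i=p_i^\alpha/2^{1-\alpha}$. This is a probability distribution different from $p$. With $\chi=\sum_iq_i\log(1/p_i)$, we have
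$$\Delta:=H(q)-1=\alpha(\chi-1),\qquad\mathrm{KL}(q\|p)=(1-\alpha)(\chi-1)=\rho\Delta .$$
In particular, $\Delta>0$.

Take as gadget the tree of depth $k$ in which each step moves to child $i$ with probability $p_i$. Then $\Theta=k$. Fix integer counts $kq_i+O(1)$ that sum to $k$, and let $X$ be the set of leaves whose paths have these counts. All leaves in $X$ have the same probability $\eta$. Stirling's formula gives
$$|X|=2^{k(1+\Delta)+O(\log k)},\qquad\eta|X|=2^{-k\rho\Delta+O(\log k)}.$$

Apply Lemma 5 with $X_\tau=X$ and $\eta_\tau=\eta$ for transcripts of length $k$, and with $X_\tau=\emptyset$ and $\eta_\tau=0$ otherwise. A deterministic controller agrees with $2^k$ transcripts of length $k$. Its error probability is therefore at least
$$\eta|X|/3-2(k+1)2^k\eta\ln(4K).$$
This is at least $\varphi=\eta|X|/6$ whenever $\ln(4K)\le2^{-k}|X|/(12(k+1))$.

For fixed $\xi\in(0,1)$, take $k=\lfloor(1-\xi)\log T/(\rho\Delta)\rfloor$. Then $(k+1)/\varphi=T^{1-\xi+o(1)}$, so Lemma 4 gives $L_{\mathrm{int}}\ge T^{(1-\xi)/\rho-o(1)}$. Let $\xi$ tend to zero.

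(c) Use the same tree. Put $\Delta=(H(p)-1)/2$ and $\eta=2^{-k(1+\Delta)}$, and let $X$ be the set of leaves of probability at most $\eta$. By the law of large numbers, $\mathbb P[Z\in X]\to1$. Lemma 5 gives error probability at least
$$1/3-o(1)-2(k+1)2^{-k\Delta}\ln(4K).$$
For large $k$, this is at least $1/4$ when $\ln(4K)\le2^{k\Delta/2}$. Lemma 4 applies with $k$ a small constant multiple of $T$. The matching upper bound is (1). $\square$

By Dini's theorem, $H_\alpha$ converges uniformly to $H$ on distributions with at most $b$ atoms as $\alpha\uparrow1$. So for every $h<1$, part (a) gives polynomial command length throughout $\mathcal M(h,b)$. Together with part (c), this establishes the last row of the table in Section 1.

Since $L\ge L_{\mathrm{int}}$, part (b) also shows that polynomial growth in Theorem 2 is unavoidable whenever $h>0$ and $b\ge3$.

## 7 DISCUSSION

Bacon *et al.* [2015] state that the expected option values of a policy over MDP states are linear in the ODM state. That policy reads the true state, so there is no conflict with our results. Theorem 1 shows that their statement cannot be strengthened to a general guarantee for policies that read only the ODM state. This remains so with exact models, rich options designed for the purpose, and minimum-time-to-goal tasks.

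They also show that restricting an ODM to uninterrupted executions multiplies its dimension by at most $|\Omega|+1$. For control, the same restriction can cost much more. When $C_*<h<1$, the MDPs of Theorem 1 have polynomial command length with interruptions and exponential command length without them. When $0<h<C_*$, the same gap separates randomized from deterministic termination.

Several of our tools have earlier sources. The comparison of a system's entropy with a channel's capacity is the principle behind data-rate theorems [Tatikonda and Mitter, 2004; Sahai and Mitter, 2006]. The ratio (2) has the form of the timing capacities of Anantharam and Verdú [1996]. The tilted distribution and Rényi exponent in Theorem 3 follow the analyses of buffer overflow by Jelinek [1968] and of sequential decoding by Arıkan [1996]. The interleaving step of Lemma 3 resembles Weber's [1992] proof of the Gittins index theorem. What is new here is the threshold $C_*$ for Markov options, the two lemmas that identify it, and the lower bounds that hold for every option design.

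Our thresholds describe the worst case over a class of MDPs. An individual MDP above $C_*$ may be easy, and the branching of our hard examples grows as $h$ approaches $C_*$. We have not determined the behavior at $h=C_*$, the threshold for a fixed small branching bound, the best exponent in Theorem 2, or a closed form for $C_*$. Our upper bounds also assume known dynamics, so the cost of learning suitable options from data remains open.

## References

V. Anantharam and S. Verdú. Bits through queues. *IEEE Transactions on Information Theory*, 1996.

E. Arıkan. An inequality on guessing and its application to sequential decoding. *IEEE Transactions on Information Theory*, 1996.

P.-L. Bacon, B. Balle, and D. Precup. Learning and planning with timing information in Markov decision processes. *Uncertainty in Artificial Intelligence (UAI)*, 2015.

R. M. Fano. A heuristic discussion of probabilistic decoding. *IEEE Transactions on Information Theory*, 1963.

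F. Jelinek. Buffer overflow in variable length coding of fixed rate sources. *IEEE Transactions on Information Theory*, 1968.

M. J. Khojasteh, M. Franceschetti, and G. Ranade. Stabilizing a linear system using phone calls when time is information. arXiv:1804.00351, 2018.

D. J. Kleitman and J. Spencer. Families of $k$-independent sets. *Discrete Mathematics*, 1973.

A. Sahai and S. Mitter. The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems. *IEEE Transactions on Information Theory*, 2006.

R. S. Sutton, D. Precup, and S. Singh. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 1999.

S. Tatikonda and S. Mitter. Control over noisy channels. *IEEE Transactions on Automatic Control*, 2004.

R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 1992.
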